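\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\parskip\smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\PP{\mathcal{P}}
\def\NN{\mathcal{N}}
\def\hG{\hat{G}}
\def\no{\noindent}
\newcommand{\1}{\boldsymbol{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{\bf Age of the last delivered message in finite buffer systems:\\
when to serve the second freshest}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a receiver that reads no time stamps and so displays whichever message
reached it last. In what order should a server with a buffer of size $m\ge3$ work,
if the mean age of the displayed message is to be least?
We allow all policies that do not preempt, do not idle, do not know service times in
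advance, and reject only on overflow. Service times are i.i.d.\ with finite variance.
For Poisson arrivals we find all optimal policies: push out the oldest message, serve the
\emph{second} freshest when the queue length is below an explicit threshold, and serve the
freshest when it is above. For any stationary arrivals with finite busy periods, it is
still enough to choose between the two freshest.
In the Poisson case we also find the law of this age in the LIFO system $\PP_m$, for every $m\ge3$.
Under both LIFO and the optimal order, its mean stays bounded as $m\to\infty$ at each fixed
load other than $1$, and is asymptotic to $m/3$ mean service times at load $1$.
\end{abstract}

\section{The background}

There are two ways of saying how old the output of a message processing system is.
Call a message successful if it is served to completion and thereby delivered.
Let $A(t)$ be the arrival time of the last message delivered by time $t$, and let $A^*(t)$ be the
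largest arrival time of all messages delivered by then. Put
\[
\beta(t)=t-A(t),\qquad \alpha(t)=t-A^*(t).
\]
The process $\alpha$ is the usual Age of Information (AoI). It presumes a receiver that
recognizes stale messages and ignores them. The process $\beta$ is the age at a receiver,
such as a plain register, that is overwritten by each delivery.

Kesidis, Konstantopoulos and Zazanis \cite{KKZb} study the system $\PP_m$, which has $m$ cells,
serves the freshest stored message first without preemption, and pushes out the oldest on overflow.
Their opening definition is that of $\beta$, while their computation, for $m=3$, is that of $\E\alpha$.
The two processes agree in $\PP_1$ and $\PP_2$. They differ for $m\ge3$ because, as
\cite[Remark 1]{KKZb} points out, very stale messages then get served.
This prompts our question: \emph{if it is $\beta$ that counts, is LIFO still the right order,
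and if not, what is?}

Much is known about $\alpha$. Its law in $\PP_2$ is in \cite{IMTT,KKZa} and its law under LIFO with an
infinite buffer is in \cite{IMTT}. Its mean peak value in finite exponential LIFO buffers is in \cite{KTB}.
Serving the freshest message first is optimal for exponential service times when preemption is
allowed, and nearly optimal for new-better-than-used ones when it is not \cite{BSS}.
An age that jumps upwards at a stale delivery, as $\beta$ does, occurs in \cite{MADU}, where
the cause is delay suffered before the queue. We know of no work that optimizes the service
order for $\beta$.

Here is the system. The buffer has $m\ge3$ cells, one for the message in service and $m-1$ for
\emph{stored} messages. Arrivals have rate $\lambda$. Service times are positive, with law $G$, Laplace
transform $\hG$, mean $1/\mu$ and finite variance, and $\rho=\lambda/\mu$. Each service time is drawn
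when the service begins, independently of the arrival process and of all that has happened so far.
The server is never interrupted and never idles while a message is present. One message is
rejected whenever an arrival finds the buffer full, and none at any other time. This is the natural
requirement when deliveries are also logged, so that stale messages retain some value; cf.\ \cite{IMTT,KTB}.

A \emph{policy} decides which stored message to select for service, and which message
(a stored one or the newcomer) to reject. It may use the entire past and may randomize.
We always take arrivals, services and decisions to be jointly stationary.
The queue length and the departure times do not depend on the policy. We write
$\pi_0,\dots,\pi_{m-1}$ for the law of the number of messages that a departure leaves behind.

For an example of the conflict to be resolved, let $m=3$ and let messages $2$ and $3$ arrive while $1$ is served.
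If nothing else arrives for a while, LIFO delivers $1,3,2$, and the receiver is left with the
stale message $2$ for a whole idle period. If instead two more messages arrive during the second service,
whichever message was kept is pushed out, and it is better to have served $3$.

\begin{theorem}\label{main}
Let the arrivals be Poisson and put
\[
h_j=\frac{\rho\,\pi_{m-1}}{1-\pi_{m-1}}\ \sum_{i=1}^{j-1}\hG(\lambda)^{-i},\qquad 1\le j\le m-1 .
\]
A policy minimizes $\E\beta(0)$ if and only if, almost surely, every message it rejects is the oldest
stored one and, whenever it selects among $j\ge2$ messages, it takes
\[
\text{the second freshest if } h_j<1,\qquad
\text{the freshest if } h_j>1,\qquad
\text{one of these two if } h_j=1 .
\]
In particular, $\PP_m$ is optimal if and only if $\pi_{m-1}\ge\hG(\lambda)/(\rho+\hG(\lambda))$,
and FIFO service is never optimal if $m\ge4$.
\end{theorem}

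Since $h_j$ increases with $j$, this is a threshold rule. It needs no clock, only the order of
the stored messages. That only the two freshest are candidates is not a Poisson phenomenon.

\begin{theorem}\label{general}
Let the arrivals form any simple stationary point process, and suppose that all busy periods
are a.s.\ finite. For every policy there is a possibly randomized one, with no larger $\E\beta(0)$, that
always rejects the oldest stored message and always selects one of the two freshest.
\end{theorem}

Let $\beta_m$ and $\beta_m^*$ denote $\beta(0)$ under $\PP_m$ and under an optimal policy.
The law of $\beta_m$ is given in Theorem~\ref{law} below. For large buffers the picture is as follows.

\begin{theorem}\label{large}
Let the arrivals be Poisson. Then $0\le\E\beta_m-\E\beta_m^*\le\hG(\lambda)/\lambda$.
Fix $G$, put $\gamma=\frac12\mu^2\int x^2\,G(dx)$ and let $m\to\infty$. Each of $\E\beta_m$ and $\E\beta_m^*$
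\begin{itemize}
\item[(a)] stays bounded if $\rho\neq1$ is fixed;
\item[(b)] is asymptotic to $f(\theta)\,m/\mu$ if $m(\rho-1)/\gamma\to\theta\in\R$, where
\[
f(\theta)=\frac{\sinh\theta-\theta}{\theta(\cosh\theta-1)},\qquad f(0)=\frac13;
\]
\item[(c)] has supremum over $\lambda\ge\lambda_0$ asymptotic to $m/(3\mu)$, for any fixed $\lambda_0\in(0,\mu]$.
\end{itemize}
\end{theorem}

\section{The analysis}

Arrivals are Poisson unless we say otherwise. Put $n=m-1\ge2$. Let $Q(t)$ be the number of
occupied cells, let $\cdots<S_0\le0<S_1<\cdots$ be the successful departures, and let $K_k$ be the number of
messages left behind at $S_k$. (Should an arrival coincide with a departure, the departure
and the ensuing selection are taken first.) We write $\P^0$ for the Palm probability of the $S_k$
and use Palm calculus as in \cite{BB}.

Let $\sigma$ be a generic service time and $J$ the number of arrivals during it. Put
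$a_i=\P(J=i)>0$ and $g=a_0=\hG(\lambda)$. The chain $K_k$ moves from $j$ to $\min\{(j-1)^++J,\,n\}$.
The mean time between departures is $1/\mu+\pi_0/\lambda$, so their rate is $\nu=\lambda/(\rho+\pi_0)$.
As usual, $x^+=\max(x,0)$, $x^-=\max(-x,0)$ and $x\wedge y=\min(x,y)$.

\paragraph{Step 1.}
We begin with a classical ruin problem; cf.\ Tak\'acs \cite{Tak}. For $s\ge0$ let
$a_i(s)=\E[e^{-s\sigma};J=i]$ and $\phi_s(z)=\sum_ia_i(s)z^i=\hG(s+\lambda-\lambda z)$. Define $w_k(s)$ recursively by
\begin{equation}\label{w}
w_0(s)=1,\qquad w_k(s)=\sum_{i=0}^k a_i(s)\,w_{k+1-i}(s),\quad k\ge0 .
\end{equation}
By induction, $w_k(s)$ increases with $k$. In terms of power series, \eqref{w} reads
\[
F_s(z):=\sum_{k\ge1}w_k(s)z^{k-1}=\frac1{\phi_s(z)-z}.
\]
By \emph{the walk} we mean the random walk that goes from $v$ to $v-1+J$ in time $\sigma$.
Stop it, at time $T$ say, when it is at $0$ or in $[l,\infty)$. Then
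\begin{equation}\label{ruin}
\E_v[e^{-sT};\text{ it stops at }0]=\frac{w_{l-v}(s)}{w_l(s)},\qquad 0\le v\le l-1 .
\end{equation}
Indeed the right side, extended by $0$ to $v\ge l$, satisfies the first-step equations by \eqref{w},
and optional stopping applies.
Write $w_k=w_k(0)$. The balance equations for $\Pi_k:=\pi_0+\cdots+\pi_k$ are
$\Pi_k=\sum_{i\le k}a_i\Pi_{k+1-i}$, $k<n$. Hence
\begin{equation}\label{pi}
\Pi_k=w_k/w_n,\qquad 0\le k\le n .
\end{equation}

\paragraph{Step 2.}
We trade looking backward for looking forward, as is often done in renewal theory.
Call a message \emph{old} if it arrived by time $0$ and \emph{new} otherwise. By stationarity,
\[
\E\beta(0)=\int_0^\infty\P(\beta(t)\ge t)\,dt=\E\int_0^\infty\1\{A(t)\le0\}\,dt
=\E S_1+\sum_{k\ge1}\E[S_{k+1}-S_k;\,A(S_k)\le0].
\]
The event $A(S_1)\le0$ is the event $Q(0)\ge1$. So $C:=\E S_1+\E[S_2-S_1;Q(0)\ge1]$ does not depend on the policy.
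For $k\ge2$, the interval $(S_k,S_{k+1}]$ consists of a service time that is independent of $A(S_k)$,
preceded by an idle period if $S_k$ ends a busy period. Therefore
\begin{equation}\label{forward}
\E\beta(0)=C+\frac1\mu\,\E N+\E[I;B].
\end{equation}
Here $N$ is the number of messages stored at time $0$ that turn out to be successful, $B$ is the event that
one of them is the last to be served in its busy period, and $I$ is the idle period that follows.
Formula \eqref{forward} holds under the assumptions of Theorem~\ref{general}.

A message ends a busy period when it is alone at its selection and nothing arrives during its service.
So, for Poisson arrivals,
\begin{equation}\label{cost}
\lambda\,(\E\beta(0)-C)=\rho\,\E N+g\,\P(\text{some old message is selected, alone, after time }0).
\end{equation}
Given $Q(0)\ge1$, the residual service time $S_1$ has the law $G_I$ with density $\mu\P(\sigma>x)$, whose mean is $\gamma/\mu$.
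It follows that
\begin{equation}\label{C}
C\le(1+\gamma)/\mu+1/\lambda .
\end{equation}

\paragraph{Step 3.}
It is best to reject the oldest message. Given a policy $\psi$, let $\tilde\psi$ simulate $\psi$, always
select the message of the same rank as $\psi$ does, and always reject the oldest.
List the arrival times of the stored messages as $t_1<\cdots<t_j$ under $\psi$ and
$\tilde t_1<\cdots<\tilde t_j$ under $\tilde\psi$. Then $\tilde t_i\ge t_i$ for all $i$ at all times.
Indeed, both lists are empty when a busy period starts. An arrival appends the same entry to both, and a
selection deletes the same position from both. A rejection makes the $i$th entries $\tilde t_{i+1}$ and
either $t_i$ or $t_{i+1}$. Consequently $\tilde\beta(t)\le\beta(t)$ for all $t$.
This, too, holds under the assumptions of Theorem~\ref{general}.

In the Poisson case $\E\tilde\beta(0)<\E\beta(0)$ unless $\psi$ a.s.\ always rejects the oldest. Any other
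rejection leaves $\tilde t_1>t_1$. With positive probability nothing more arrives until the buffer is empty,
and these two messages then depart at the same instant. So $\tilde\beta<\beta$ on an interval with positive probability.
Both means are finite by \eqref{cost} and \eqref{C}, and stationarity gives the strict inequality.

\paragraph{Step 4.}
Consider now only policies that reject the oldest. The right side of \eqref{cost} sees
nothing of a message except whether it is old. Let $X_k$ old and $Y_k$ new messages be left behind at $S_k$, $k\ge1$.
The pair $(X_1,Y_1)$ is the same for all these policies.
Selecting an old message costs $\rho$, with a surcharge $g$ in state $(1,0)$. Selecting a new one is free.
For a function $V$ on $\{x+y\le n\}$, its expected value at the next departure, when $(x,y)$ is what remains
after a selection, is
\[
\bar V(x,y)=\E\,V\big(x\wedge(n-y-J)^+,\ (y+J)\wedge n\big),\qquad x+y\le n-1 .
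\]
The optimality equations are $V(0,y)=0$ and, for $x,y\ge1$,
\begin{equation}\label{bell}
V(x,0)=\rho+g\1_{x=1}+\bar V(x-1,0),\qquad
V(x,y)=\min\{\rho+\bar V(x-1,y),\ \bar V(x,y-1)\}.
\end{equation}
Whatever the selections, $n$ services without an arrival leave no old message. So the $n$th iterate of the map
in \eqref{bell} is a contraction, with constant $1-g^n$, and there is a unique solution $V$. Put
\[
d(u,v)=\bar V(u+1,v)-\bar V(u,v+1)-\rho,\qquad u,v\ge0,\quad u+v\le n-2 .
\]
In a state with $x,y\ge1$, the number $d(x-1,y-1)$ is the second entry of the minimum in \eqref{bell} less the first.
Call a selection in such a state a \emph{mistake} if it takes a new message when this number is positive, or an old one
when it is negative. The time until $X_k=0$ has a geometric tail, so we may sum the expected increments of $V(X_k,Y_k)$.
For every policy under consideration this gives
\begin{equation}\label{regret}
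\lambda\,(\E\beta(0)-C)=\E V(X_1,Y_1)+\E\sum_{k\ge1:\text{ mistake at }S_k}|d(X_k-1,Y_k-1)| .
\end{equation}
The key point is that the signs of $d$ can be found without finding $V$:
\begin{equation}\label{sign}
d(u,v)<0\ \text{ if } v\ge1,\qquad\quad
\operatorname{sign}d(j-2,0)=\operatorname{sign}(1-h_j),\quad 2\le j\le n .
\end{equation}
The same argument will show that, among the policies of this step,
\begin{equation}\label{least}
\E N\ge\NN_m,\qquad\text{where $\NN_m$ is the value of $\E N$ in }\PP_m .
\end{equation}

\paragraph{Step 5.}
Turn to $\PP_m$. Under $\P^0$, let $W$ be the time for which the message departing at $0$ was stored.
That message was alone when its service began if and only if $K_{-1}\le1$. Define $U_l(s)$ and $b_k(s)$ by
\[
U_l(s)=\frac1{w_l(s)}\sum_{k=1}^l\big(w_k(s)-w_{k-1}(s)\big)\Big(\frac\lambda{\lambda+s}\Big)^{l+1-k},
\qquad
\sum_{k\ge0}b_k(s)z^k=\frac{\phi_s(z)-g}{z-s/\lambda}\,F_s(z);
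\]
the last fraction is regular at $z=s/\lambda$, since $\phi_s(s/\lambda)=g$. Then
\begin{align}
L(s)&:=\E^0e^{-sW}=\pi_0+U_n(s),\label{L}\\
Z(s)&:=\E^0[e^{-sW};K_{-1}\le1]=L(s)-U_{n-1}(s)+\frac{\pi_0}g\,\frac{b_{n-2}(s)}{w_{n-1}(s)} .\label{Z}
\end{align}
With $\epsilon=(w_m-w_n)/w_n^2$, the corresponding means are
\begin{align}
M&:=\lambda\,\E^0W=\sum_{k=1}^n\Pi_k(1-\Pi_{m-k})+n\epsilon,\label{M}\\
M_1&:=\lambda\,\E^0[W;K_{-1}\le1]=\frac{1-\Pi_1+\epsilon-\pi_nM}{1-\pi_n}.\label{M1}
\end{align}

\paragraph{Step 6.}
By Little's law for the successful messages, $\NN_m=\nu\,\E^0W=M/(\rho+\pi_0)$. For fixed $G$ we have
\begin{gather}
\NN_m\le\frac{4\gamma}{1\wedge|1-\rho|}\quad\text{for all $m$ and all }\rho\ne1,\label{off}\\
\frac{\NN_m}m\to f(\theta)\le\frac13\quad\text{if $m\to\infty$ and }\frac{m(\rho-1)}\gamma\to\theta\in\R .\label{crit}
\end{gather}

It remains to prove \eqref{sign}--\eqref{crit}.

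\begin{proof}[\bf\em Proof of \eqref{sign} and \eqref{least}]
Put $c(u,v)=V(u+1,v)-V(u,v+1)-\rho$ for $u+v\le n-1$. Let $i$ messages arrive to each of the states
$(u+1,v)$ and $(u,v+1)$. If $v+i\ge n$, both become $(0,n)$. Otherwise they become $(u'+1,v+i)$ and
$(u',v+i+1)$, where $u'=u\wedge(n-1-v-i)$. Hence
\begin{equation}\label{dc}
d(u,v)=\sum_{i=0}^{n-1-v}a_i\,c\big(u\wedge(n-1-v-i),\,v+i\big)-\rho\,\P(J\ge n-v).
\end{equation}
Next, \eqref{bell} can be written as
\begin{align*}
V(u+1,v)&=\rho+\bar V(u,v)+g\1_{u=v=0}-\1_{v\ge1}\,d(u,v-1)^-,\\
V(u,v+1)&=\bar V(u,v)-\1_{u\ge1}\,d(u-1,v)^+ .
\end{align*}
Adopt the conventions $d(-1,0)=g$, $d(-1,v)=0$ for $v\ge1$, and $d(u,-1)=0$. Subtracting, we get
\begin{equation}\label{cd}
c(u,v)=d(u-1,v)^+-d(u,v-1)^- .
\end{equation}

The first half of \eqref{sign} follows by induction on $u\ge0$. Suppose that $d(u',v)\le0$ for all $u'<u$ and $v\ge1$,
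as is true by convention when $u=0$. By \eqref{cd}, $c(u',v)\le0$ for all $u'\le u$ and $v\ge1$.
By \eqref{dc}, $d(u,v)\le-\rho\P(J\ge n-v)<0$ for $v\ge1$.

Thus \eqref{cd} simplifies to
\[
c(u,0)=d(u-1,0)^+,\qquad c(u,1)=-d(u,0)^-,\qquad c(u,v)=d(u,v-1)\quad(v\ge2).
\]
Take $v=0$ in \eqref{dc}. The term $i=0$ is $g\,d(u-1,0)^+$. In the other terms, apply the third identity and
\eqref{dc} repeatedly. The first argument of $c$ never increases. The second performs the walk of Step~1, started at $J\ge1$.
The repetition stops either in $[n,\infty)$, with value $-\rho$, or at some $(u',1)$ with $u'\le u$, with value $-d(u',0)^-$.
There is no remainder, since the walk stops a.s.\ and $c$ is bounded.
By \eqref{ruin} with all levels shifted by one, and then by \eqref{w} and \eqref{pi}, the first outcome has probability
\[
1-g-\sum_{i=1}^{n-1}a_i\frac{w_{n-i}}{w_{n-1}}
=1-g-\frac{w_{n-1}-gw_n}{w_{n-1}}=\frac{g\,\pi_n}{1-\pi_n}.
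\]
Note that this does not depend on $u$. Write $\eta=\rho\pi_n/(1-\pi_n)$ and $\delta_j=d(j-2,0)$, so that $\delta_1=g$.
We have shown that
\begin{equation}\label{delta}
\delta_j+p_{jj}\,\delta_j^-=g(\delta_{j-1}^+-\eta)-\sum_{2\le i<j}p_{ji}\,\delta_i^-,\qquad 2\le j\le n,
\end{equation}
for some $p_{ji}\ge0$ with $\sum_ip_{ji}\le1-g$. The left side is $\delta_j$ if $\delta_j\ge0$, and is
$(1-p_{jj})\delta_j<0$ otherwise.

The numbers $e_j=g^j(1-h_j)$ satisfy $e_1=g$ and $e_j=g(e_{j-1}-\eta)$. So induction in \eqref{delta} gives
$\delta_j=e_j$ as long as $h_j\le1$. At the first $j$ with $h_j>1$ the right side of \eqref{delta} is $e_j<0$.
At each later $j$ it is, inductively, at most $-g\eta<0$. This proves \eqref{sign}.

For \eqref{least}, repeat Step 4 without the surcharge, so that the total cost is $\rho\,\E N$.
The only change above is that $\delta_1=0$. Then \eqref{delta} gives $\delta_j<0$ for all $j\ge2$, and $\PP_m$ makes no mistakes.
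\end{proof}

\begin{remark}
One may think of each message as being assigned a weight: $0$ if it is rejected, $\rho+g$ if it is selected alone,
and $\rho$ otherwise. Recursion \eqref{cd} is then akin to that for the sequential assignment problem of
Derman, Lieberman and Ross \cite{DLR}, whose solution also depends on ranks only.
The restriction to two ranks and the explicit threshold come from the queue dynamics.
Inequality \eqref{least} is in the spirit of known optimality properties of LIFO with push-out; see e.g.\ \cite{CDT}.
\end{remark}

\begin{proof}[\bf\em Proof of \eqref{L} and \eqref{Z}]
Waiting times in push-out queues are a classical subject \cite{DH,KTTH}, and we claim no novelty for the
tagged-message argument behind \eqref{L}. What we need in addition is the joint law \eqref{Z}.

A fraction $\pi_0$ of the successful messages find the system empty and have $W=0$. Tag a message that
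instead finds a residual service time $R$. At successive departures, the number of stored messages fresher than it
follows the walk, started from the number of arrivals during $R$. The tagged message is selected when
the walk is at $0$, unless the walk first reaches $[n,\infty)$, in which case it has been pushed out.
For $1\le l\le n$ let $H_l$ be the event that the walk is at $0$ before it is in $[l,\infty)$. By \eqref{ruin},
\begin{equation}\label{tag}
\E[e^{-sW};H_l\mid R]=\sum_{i=0}^{l-1}e^{-(s+\lambda)R}\frac{(\lambda R)^i}{i!}\frac{w_{l-i}(s)}{w_l(s)}
=\frac{[z^{l-1}]\,e^{-(s+\lambda-\lambda z)R}F_s(z)}{w_l(s)},
\end{equation}
where $[z^k]$ extracts a coefficient. This remains true given the whole past.

Services and departures have the same rate. So we obtain $\P^0$-expectations by summing \eqref{tag} over the arrivals during a typical service.
The expected sum of $e^{-(s+\lambda-\lambda z)R}$ over these arrivals is $\lambda(1-\phi_s(z))/(s+\lambda-\lambda z)$. Also,
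\[
(1-\phi_s)F_s=(1-z)F_s-1=\sum_{k\ge1}(w_k(s)-w_{k-1}(s))z^{k-1}.
\]
Hence the expected sum of \eqref{tag} is $U_l(s)$. Taking $l=n$ gives \eqref{L}.

No older message is selected while the tagged one is stored. So the tagged message is alone at its selection
exactly when it has reached the last cell at some time, or it found no stored message on arrival.
The first case is $H_n\setminus H_{n-1}$ and contributes $U_n(s)-U_{n-1}(s)$.
What is left of the second case is that $H_{n-1}$ occurs for the first arrival of a service that began with nothing stored.
The fraction of such services is $\Pi_1=\pi_0/g$. If $\tau$ is exponential with rate $\lambda$ and independent of $\sigma$, then
\[
\E\big[e^{-(s+\lambda-\lambda z)(\sigma-\tau)};\tau<\sigma\big]=\frac{\phi_s(z)-g}{z-s/\lambda}.
\]
Inserting this in \eqref{tag}, with $l=n-1$, gives the last term of \eqref{Z}.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{M} and \eqref{M1}]
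Primes denote derivatives at $s=0$. With $\Sigma_l=\sum_{k=1}^l(w_k-1)$, summation by parts gives
\begin{equation}\label{Uprime}
-\lambda U_l'=\frac{\Sigma_l}{w_l}-\frac{\lambda w_l'}{w_l^2}.
\end{equation}
Since $\lambda\,\partial_s\phi_s=-\partial_z\phi_s$, we have $\lambda\,\partial_sF_s=F_s^2-\partial_zF_s$, whence
$\lambda w_n'=\sum_{k=1}^nw_kw_{m-k}-nw_m$. Together with \eqref{pi}, this gives \eqref{M}.

Next, $(\phi_s-g)F_s=1+(z-g)F_s$, so $b_{k-1}(s)=w_k(s)-gw_{k+1}(s)+(s/\lambda)b_k(s)$ for $k\ge1$. Therefore
\[
\frac{b_{n-2}(s)}{w_{n-1}(s)}=1-g\,\frac{w_n(s)}{w_{n-1}(s)}+\frac s\lambda\,\frac{w_n-gw_m}{w_{n-1}}+o(s).
\]
Differentiate \eqref{Z}, using $\pi_0=1/w_n$ and \eqref{Uprime}. The terms in $w_{n-1}'$ cancel, leaving
\[
M_1=M+\frac1{w_{n-1}}\Big(\frac{\lambda w_n'}{w_n}-\Sigma_{n-1}-\frac1g+\frac{w_m}{w_n}\Big).
\]
By \eqref{Uprime}, $\lambda w_n'/w_n=\Sigma_n-w_nM$. Substitute this and multiply by $w_{n-1}/w_n=1-\pi_n$ to get \eqref{M1}.
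\end{proof}

\begin{proof}[\bf\em Proof of \eqref{off}]
Let $\rho<1$. We have $N\le(Q(0)-1)^+$, and $Q$ has the same law as in the FIFO queue with blocking.
There no admitted message waits longer than it would with an infinite buffer.
So the Pollaczek--Khinchine formula gives $\NN_m\le\gamma\rho^2/(1-\rho)$.

Let $\rho>1$. The unstopped walk reaches $0$ from $v$ with probability $\zeta^v$, where $\zeta<1$ is the least
nonnegative root of $\phi_0(z)=z$. So a stored message with $v$ fresher ones at time $0$ is successful with probability at most
$\zeta^v$, and $\NN_m\le1/(1-\zeta)$. Taylor's formula gives
$\zeta=\phi_0(\zeta)\le1-\rho(1-\zeta)+\gamma\rho^2(1-\zeta)^2$, that is, $1/(1-\zeta)\le\gamma\rho^2/(\rho-1)$.
This settles $\rho\le2$. For $\rho>2$ use the bound at $\rho=2$, since $\zeta$ decreases with $\lambda$.
\end{proof}

\begin{proof}[\bf\em Proof of \eqref{crit}]
Let $\hG_I$ be the Laplace transform of $G_I$. Then $\phi_0(z)-z=(1-z)(1-\rho\,\hG_I(\lambda-\lambda z))$, so
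\[
w_k=\sum_{l\ge0}\rho^l\,\P(\Lambda_l<k)=m\int_0^\infty\rho^{\lfloor ym\rfloor}\,\P(\Lambda_{\lfloor ym\rfloor}<k)\,dy,\qquad k\ge1.
\]
Here $\Lambda_l$ is the number of Poisson arrivals during the sum of $l$ independent times with law $G_I$.
As $l\to\infty$ and $\lambda\to\mu$, $\Lambda_l/l\to\gamma$ in probability. For $k\le m$ and $\lambda\ge\mu/2$ we also have
$\P(\Lambda_l<k)\le1\wedge2^m\hG_I(\mu/4)^l$, which provides an integrable bound for large $m$. By dominated convergence,
\[
\frac{w_k}m\to\int_0^{x/\gamma}e^{\gamma\theta y}\,dy\qquad\text{if $k\le m$ and }k/m\to x\in(0,1].
\]
Hence $\pi_0\to0$, $n\epsilon\to0$, and $\Pi_{\lfloor xm\rfloor}\to\Pi(x):=(e^{\theta x}-1)/(e^\theta-1)$, to be read as $x$ if $\theta=0$.
Bounded convergence in \eqref{M} now gives
\[
\frac{\NN_m}m\to\int_0^1\Pi(x)\big(1-\Pi(1-x)\big)\,dx=\int_0^1\frac{\sinh^2(\theta x/2)}{\sinh^2(\theta/2)}\,dx=f(\theta).
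\]
The last integrand is at most $x^2$, because $\sinh$ is convex on $[0,\infty)$.
\end{proof}

\section{The synthesis}

Step 4 solves a problem tied to the origin of time, and a stationary policy knows nothing of that origin.
The point is that one rule, stated in terms of ranks, solves the problem wherever the origin is placed.

\begin{proof}[\bf\em Proof of Theorem \ref{main}]
By Step 3 we need only consider policies that reject the oldest, and no others can be optimal.
Suppose that a policy follows the stated rule, and consider a selection among $x\ge1$ old and $y\ge1$ new messages, $j=x+y$.
If $y\ge2$, the two freshest are both new, and taking a new message is correct by \eqref{sign}.
If $y=1$, the freshest is new and the second freshest is old. The relevant number is $d(j-2,0)$, and the rule is again
correct by \eqref{sign}. So the policy makes no mistakes, and it is optimal by \eqref{regret}.

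Conversely, suppose that with positive probability some selection breaks the rule.
If it takes neither of the two freshest, it is a mistake for every origin between the arrival times
of the third and second freshest. If it takes the wrong one of the two, it is a mistake for every origin
between their arrival times. So a mistake has positive probability for some rational origin and
hence, by stationarity, for the origin $0$. By \eqref{regret} the policy is not optimal.
The last sentence of the theorem follows because $h_j$ increases with $j$ and all $\pi_j$ are positive.
\end{proof}

\begin{proof}[\bf\em Proof of Theorem \ref{general}]
By Step 3, assume that the given policy $\psi$ rejects the oldest. Let $\mathcal G$ be generated by all
arrivals, services and decisions of $\psi$. We construct a policy $\psi'$ that simulates $\psi$, rejects the oldest,
and tosses coins of its own. Let $t_1<\cdots<t_j$ and $t_1'<\cdots<t_j'$ be the stored arrival times under $\psi$ and $\psi'$,
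and put $\bar t_i=\E[t_i'\mid\mathcal G]$. We shall arrange that the $\bar t_i$ are computable from the past of $\psi$ and that
\begin{equation}\label{inv}
\bar t_i\le t_i\quad(i<j),\qquad \bar t_j=t_j .
\end{equation}
This is vacuous when nothing is stored, and it is preserved by arrivals and rejections.
At a selection with $j\ge2$, the freshest message that $\psi$ keeps has arrival time $t^*\in\{t_{j-1},t_j\}$.
By \eqref{inv}, $t^*=p\,\bar t_j+(1-p)\,\bar t_{j-1}$ for some $p\in[0,1]$. Let $\psi'$ select its second freshest message with
probability $p$ and its freshest otherwise. Since $p$ is $\mathcal G$-measurable, the last entry of the new list of $\psi'$ has
conditional mean $t^*$. Its other entries are unchanged, while those of $\psi$ do not decrease. So \eqref{inv} persists.
The construction starts afresh in each busy period, so $\psi'$ is stationary.

Fix a busy period and condition on $\mathcal G$. By \eqref{inv}, the expected arrival time of each rejected message
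is no larger under $\psi'$ than under $\psi$. The sum of all arrival times and the times at which services begin are the same for both.
So the expected total storage time of the successful messages is no larger under $\psi'$.
The last message served either was never stored or was selected with $j=1$. By \eqref{inv}, its expected storage time is the same for both policies.

By Campbell's formula, $\E N$ is the rate of busy periods times the mean of that total storage time.
Likewise, $\E[I;B]$ is the same rate times the mean product of the last message's storage time and the following idle period,
which is $\mathcal G$-measurable. So passing to $\psi'$ does not increase $\E N$ and does not change $\E[I;B]$. Now use \eqref{forward}.
\end{proof}

\begin{theorem}\label{law}
For Poisson arrivals, $m\ge3$ and $s>0$, with $L,Z,M,M_1$ given by \eqref{L}--\eqref{M1},
\begin{align*}
\E e^{-s\beta_m}&=\frac{\lambda\,\hG(s)}{\rho+\pi_0}
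\left\{\frac{1-\hG(s)}s\,L(s)+\frac{\hG(s+\lambda)}{s+\lambda}\,Z(s)\right\},\\
\E\beta_m&=\frac1\mu+\frac1{\lambda(\rho+\pi_0)}
\left\{\gamma\rho^2+\pi_0\Big(1-\frac{\lambda\hG'(\lambda)}{\hG(\lambda)}\Big)+\rho M+\hG(\lambda)M_1\right\}.
\end{align*}
\end{theorem}

\begin{proof}
We use Palm inversion, as in \cite{KKZa,KKZb}: $\E e^{-s\beta_m}=\nu\,\E^0[e^{-s\beta(0)}(1-e^{-sS_1})]/s$.
Given the past, $e^{-sS_1}$ has mean $\hG(s)\big(1-\frac s{s+\lambda}\1_{K_0=0}\big)$.
Under $\P^0$, $\beta(0)$ is $W$ plus a service time. That service time and the arrivals during it are independent of $(W,K_{-1})$.
Also, $K_0=0$ if and only if $K_{-1}\le1$ and there are no such arrivals. So $\E^0e^{-s\beta(0)}=\hG(s)L(s)$ and
$\E^0[e^{-s\beta(0)};K_0=0]=\hG(s+\lambda)Z(s)$, which gives the transform.
For the mean, differentiate at $0$ and use $Z(0)=\Pi_1=\pi_0/g$.
\end{proof}

\begin{proof}[\bf\em Proof of Theorem \ref{large}]
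By \eqref{cost} and \eqref{least},
\[
C+\frac{\NN_m}\mu\ \le\ \E\beta_m^*\ \le\ \E\beta_m\ \le\ C+\frac{\NN_m}\mu+\frac g\lambda .
\]
This proves the first claim. With \eqref{C}, it also shows that both means equal $\NN_m/\mu+O(1)$, uniformly in $m$ and $\lambda\ge\lambda_0$.
So (a) and (b) follow from \eqref{off} and \eqref{crit}.
For (c), take any sequence of rates $\lambda\ge\lambda_0$ and pass to a subsequence along which $m(\rho-1)$ converges in $[-\infty,\infty]$.
If the limit is finite then $\lim\NN_m/m\le1/3$ by \eqref{crit}. If it is infinite then $\NN_m/m\to0$ by \eqref{off}.
The value $1/3$ is attained with $\lambda=\mu$.
\end{proof}

\section{Comparisons}

Arrivals are Poisson throughout this section.
For $m=3$, the second freshest of two messages is the older one, so the choice is between LIFO and FIFO, both with push-out.
Theorem~\ref{main} says that the system $\PP_3$ of \cite{KKZb} is optimal exactly when
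\[
\rho\,\big(1-\hG(\lambda)+\lambda\hG'(\lambda)\big)\ge\hG(\lambda)^2 .
\]
For exponential service times this means $\rho\ge1$.

For exponential service times and any $m$, we have $w_k=1+\rho+\cdots+\rho^k$ and
\[
h_j=\frac{(1+\rho)^j-(1+\rho)}{\rho^{-1}+\rho^{-2}+\cdots+\rho^{-(m-1)}} .
\]
Let $r$ be the largest $j\le m-1$ with $h_j<1$. It is optimal to serve the second freshest when $2\le j\le r$ and the freshest otherwise.
We read off five regimes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l}
load & threshold\\ \hline
$\rho\le(\sqrt5-1)/2$ & $r=m-1$: always the second freshest\\
$(\sqrt5-1)/2<\rho<1$ & $r/m\to\log(1/\rho)/\log(1+\rho)$\\
$\rho=1$ & $r=\lfloor\log_2m\rfloor$\\
$\rho>1$, $\rho^3<\rho+1$ & $r$ is bounded, and $r\ge2$ for large $m$\\
$\rho^3\ge\rho+1$, i.e.\ $\rho\ge1.3247\ldots$ & $r=1$: $\PP_m$ is optimal for every $m$
\end{tabular}
\end{center}
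In the exponential case with $\lambda=\mu=1$ we get $M=n(2n+1)/(6m)$ and $M_1=(4n-1)/(6m)$, so that
\[
\E\beta_m=\frac m3+\frac32+\frac3{4(m+1)} .
\]
Thus $\E\beta_4=179/60$, whereas \eqref{regret}, \eqref{dc} and \eqref{cd} give $\E\beta_4^*=71/24$.
The gain over LIFO is small here, and by Theorem~\ref{large} it never exceeds one mean interarrival time.
The gain over FIFO with blocking is unbounded. For that policy $N=(Q(0)-1)^+$, and $\P(Q(0)=k)=\pi_k/(\rho+\pi_0)$ for $k\le n$.
So at $\rho=1$ its mean age is asymptotic to $m/(2\mu)$, for any $G$, against $m/(3\mu)$.

Finally, compare $\beta$ with $\alpha$ in $\PP_m$. As in Step 2, $\E\alpha(0)$ is the mean time of the first delivery of a new message.
This takes one interarrival time, the remainder of any service then in progress, and one more service.
The remainder is zero if $Q(0)=0$. Otherwise it is at most what it would be if the server never stopped, in which case
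the service completions would form a stationary renewal process. Hence
\[
\E\alpha(0)\le1/\lambda+(1+\gamma)/\mu\qquad\text{for every } m .
\]
So at load $1$ time stamps keep the mean age bounded in $m$. Without them, no policy in our class does better than $(1+o(1))\,m/(3\mu)$.

\section{Afterword}

\no
1.\ The requirement that messages be rejected only on overflow is essential. A sender free to discard stale messages can
run $\PP_2$, where $\alpha=\beta$, at the price of delivering fewer messages.

\no
2.\ Theorems \ref{main} and \ref{general} concern the mean. Both proofs use linearity, and we make no claim
about the best order for higher moments or for the tail of $\beta$.

\no
3.\ For arrivals that are not Poisson, Theorem~\ref{general} leaves two candidates at each selection
and does not say which to take. For renewal arrivals one expects the choice to depend also on the time since the last arrival.

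\end{document}
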